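\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mlin}{\mu_{\mathrm{lin}}}

\title{\bf Synthesis of Strictly Passive Systems from Noisy Data\\ Without a Common Storage Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
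We ask when noisy input, state and output data of a discrete-time linear system admit one controller that makes every consistent system strictly dissipative. Each system may have its own storage function, and the controller may be any causal state feedback, including one that learns online. We assume that the noise enters through known matrices and is the input of the supply rate, that its samples lie in a known compact set, and that the input-state data have full rank. The supply rate is of passivity type, which excludes the $\ell_2$-gain. After two elementary checks, a controller exists if and only if, for some $N$, the optimal dissipation margin over $N$ steps exceeds $\kappa/N$, where $\kappa$ is explicit. The $N$-step problem is convex in the control strategy, and it yields a time-invariant sliding-window controller that is optimal up to $O(N^{-2})$. For linear controllers, time-varying or not, we obtain an exact convex frequency-domain condition. If the noise obeys a quadratic matrix inequality, the optimal linear margin can be approximated in time polynomial in the problem size, a norm bound and the inverse accuracy. Examples show that dropping the common storage function, and then dropping linearity, can each raise the tolerable noise level by an arbitrarily large factor.
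\end{abstract}

\section{Introduction}
A noisy experiment leaves a whole set of models unfalsified. The data are \emph{informative} for a control objective if a single controller meets the objective for all of these models \cite{survey}. Dissipativity \cite{Willems}, and passivity in particular, is a natural objective, because it governs how the controlled system interacts with an unknown environment.

Tests for dissipativity from noisy data were given in \cite{Koch,analysis}. Nguyen and van Waarde \cite{NvW} introduced informativity for closed-loop dissipativity and characterised it by linear matrix inequalities (LMIs). Dynamic output feedback has since been treated for input-state data \cite{KJL1} and for input-output data \cite{KJL2}. These synthesis conditions are necessary and sufficient for a restricted question: the controller is linear, and one quadratic storage function must serve all consistent systems. The second restriction is severe, since systems with different parameters usually store different amounts of energy. When such a test fails, we do not know whether the data or the restrictions are to blame.

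Without a common storage function, one faces robust synthesis under real parametric uncertainty. For time-invariant controllers, Rantzer and Megretski \cite{RM} found a convex parametrisation when the uncertainty has rank one. Related uses of positive realness appear in \cite{Anderson,Henrion}, and LMIs for robust passification by static feedback in \cite{Peaucelle}. If linearity is dropped too, the problem becomes one of minimax adaptive control. There, explicit results are available for the $\ell_2$-gain and special model sets \cite{Rantzer21,Rantzer26}. We know of no exact criterion for multivariable passivation from noisy data in either class of controllers.

In this paper, we remove both restrictions for supply rates of passivity type. We work in the setting of \cite{NvW} with unknown output matrices, require strict dissipativity, and assume that the input-state data have full rank. We exploit a feature of that setting: the noise that corrupts the data is also the input of the supply rate. If this input is exchanged with a suitable part of the output, then \emph{all consistent systems have the same dynamics}, and the data determine these dynamics exactly. The uncertainty moves into the supply rate, which becomes concave in the control input.

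Under these assumptions, our contributions are the following.
\begin{enumerate}
\item Theorem \ref{thm:main} characterises informativity among all causal controllers, for any compact noise set, by a convex problem on a finite horizon. It also bounds how much of the past a nearly optimal controller has to remember. For semialgebraic noise sets, the optimal margin is therefore computable to any accuracy.
\item Theorem \ref{thm:lin} gives an exact convex condition for linear controllers with any number of noise channels. Neither time variation nor nonlinearity that is differentiable at the origin helps. The result also covers input-output data of autoregressive systems.
\item Theorem \ref{thm:alg} approximates the optimal linear margin in time polynomial in the problem size, a norm bound and the inverse accuracy. It applies to the noise model of \cite{NvW}, and to polytopic noise sets with a fixed number of channels.
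\item Two examples show that each of the two restrictions can cost an unbounded factor in the tolerable noise level.
\end{enumerate}
Averaging over time shifts and linearising at the origin are classical ways to compare classes of controllers \cite{SD,DS}. Our main proof uses a windowed average that also works for nonlinear controllers. It is modelled on the IMS localisation formula for Schr\"odinger operators \cite[Sec.~3.1]{CFKS}.

Section \ref{sec:pre} recalls two known results and Section \ref{sec:prob} states the problem. Section \ref{sec:lem} carries out the exchange of variables. Section \ref{sec:main} contains the theorems, Section \ref{sec:ex} the examples, and Section \ref{sec:con} the conclusions.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|A\|$, $A^*$ and $A^\dagger$ for the spectral norm, conjugate transpose and pseudo-inverse of a matrix. Inequalities between Hermitian matrices refer to definiteness. A matrix is \emph{Schur} if its eigenvalues lie in the open unit disc. Stacked column vectors are written as $(x,u)$.

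\section{Preliminaries}\label{sec:pre}
\subsection{Strict Dissipativity}
Let $S$ be a real symmetric matrix of size $d+p$ with upper left $d\times d$ block $S_{11}$. It defines the supply rate
\[
s(w,y)=\begin{bmatrix}w\\y\end{bmatrix}^TS\begin{bmatrix}w\\y\end{bmatrix},\qquad w\in\R^d,\ y\in\R^p .
\]
A linear time-invariant system with state $\chi$, next state $\chi_+$, input $w$ and output $y$ is \emph{strictly dissipative} if there is a $P>0$ such that
\begin{equation}\label{eq:strict}
\chi^TP\chi+s(w,y)>\chi_+^TP\chi_+\qquad\text{for all }(\chi,w)\neq0 .
\end{equation}
We use the strict Kalman--Yakubovich--Popov lemma \cite{KYP}.

\begin{proposition}\label{prop:kyp}
Let $A$, $B$ and $M=M^T$ be real, with $A$ Schur. Then
\[
\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix}^*M\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix}>0\quad\text{for all }|z|=1
\]
if and only if $M+\diag(P,0)-\begin{bmatrix}A&B\end{bmatrix}^TP\begin{bmatrix}A&B\end{bmatrix}>0$ for some real $P=P^T$.
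\end{proposition}

\subsection{Quadratic Programs With Few Constraints}
The next result is \cite[Theorem 1.3]{Bienstock}, which builds on \cite{Barvinok}. It is needed only for Theorem \ref{thm:alg}.

\begin{proposition}\label{prop:qcqp}
Fix $k$. Consider a feasible problem of minimising $g_0$ subject to $g_1,\dots,g_k\le0$, where the $g_i$ are quadratic polynomials with rational coefficients and $g_1$ is strictly convex. Given $\gamma\in(0,1)$, one can compute a point at which $g_1,\dots,g_k\le\gamma$ and $g_0$ exceeds the minimum by at most $\gamma$, in time polynomial in the input length and $\log(1/\gamma)$.
\end{proposition}

\section{Problem Formulation}\label{sec:prob}
As in \cite{NvW}, the true system is
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=A_sx(t)+B_su(t)+Ew(t),\\
y(t)&=C_sx(t)+D_su(t)+Fw(t),
\end{aligned}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $w\in\R^d$ and $y\in\R^p$. We know $E$ and $F$, but not $(A_s,B_s,C_s,D_s)$.

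\begin{assumption}\label{as:S}
(i) The supply rate is of \emph{passivity type}: $S_{11}\le0$, and $S$ has at most $d$ positive eigenvalues. (ii) We have $s(w,Fw)>0$ for all $w\ne0$.
\end{assumption}

Part (i) holds for passivity, where $s=2w^Ty$, for input-strict and output-strict passivity, and for the state-strict passivity rate of \cite{NvW}. It fails for the $\ell_2$-gain. Part (ii) is necessary for \eqref{eq:strict} under state feedback, as one sees by taking $\chi=0$.

An experiment provides the matrices $X_-$, $U_-$, $Y_-$ and $X_+$, whose columns are $x(t)$, $u(t)$, $y(t)$ and $x(t+1)$ for $t=0,\dots,T-1$. The corresponding noise matrix $W_-$ is unknown.

\begin{assumption}\label{as:data}
The matrix $W_-$ lies in a known compact set $\W\subseteq\R^{d\times T}$, and $Z\coloneqq\begin{bmatrix}X_-^T&U_-^T\end{bmatrix}^T$ has full row rank.
\end{assumption}

Examples are bounds on the individual samples, and the quadratic matrix inequality
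\begin{equation}\label{eq:qmi}
\begin{bmatrix}I\\W_-^T\end{bmatrix}^T\begin{bmatrix}\Phi_{11}&\Phi_{12}\\\Phi_{12}^T&\Phi_{22}\end{bmatrix}\begin{bmatrix}I\\W_-^T\end{bmatrix}\ge0,\qquad\Phi_{22}<0,
\end{equation}
used in \cite{NvW}. The set of consistent systems is
\[
\Sigma\coloneqq\left\{\begin{bmatrix}A&B\\C&D\end{bmatrix}\;\middle|\;\begin{bmatrix}X_+\\Y_-\end{bmatrix}=\begin{bmatrix}A&B\\C&D\end{bmatrix}Z+\begin{bmatrix}E\\F\end{bmatrix}W\text{ for some }W\in\W\right\}.
\]

A \emph{controller} is any sequence of maps $u(t)=f_t(x(0),\dots,x(t))$. It is \emph{linear} if every $f_t$ is linear. It is \emph{differentiable} if every $f_t$ vanishes at the origin and is differentiable there. We write $\xi\coloneqq(x,u)$ and $\zeta\coloneqq(x,u,y)$.

\begin{definition}\label{def:inf}
A controller \emph{achieves margin} $\varepsilon>0$ if for every system in $\Sigma$ there is a function $\beta\colon\R^n\to[0,\infty)$ with $\beta(0)=0$ such that
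\begin{equation}\label{eq:margin}
\beta(x(0))+\sum_{t=0}^{t_1}s(w(t),y(t))\ge\varepsilon\sum_{t=0}^{t_1}|\zeta(t)|^2
\end{equation}
for all closed-loop trajectories and all $t_1\ge0$. The data are \emph{informative} (for strict closed-loop dissipativity) if some controller achieves a positive margin.
\end{definition}

This is the summed form of the strict dissipation inequality. The initial storage $\beta$ may depend on the system, and $w$ is arbitrary in closed loop. We compare this notion with a finite-horizon one.

\begin{definition}
A controller \emph{has margin $\varepsilon>0$ on horizon $N$} if, for every system in $\Sigma$, inequality \eqref{eq:margin} holds whenever $x(0)=0$ and $t_1\le N$.
\end{definition}

Let $\mu$ and $\mlin$ be the suprema of the margins achieved by all controllers and by linear controllers. Let $\mu_N$ be the supremum of the margins of all controllers on horizon $N$. The supremum of the empty set is taken to be zero. Then $\mlin\le\mu\le\mu_N$, and the data are informative exactly when $\mu>0$.

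\section{Preliminary Results}\label{sec:lem}
Assumptions \ref{as:S} and \ref{as:data} hold throughout this section. We first select the part of the output that will replace $w$ as the input.

\begin{lemma}\label{lem:J}
There is a $J\in\R^{d\times p}$ such that $JF=I$, and $s(w,y)\le0$ whenever $Jy=0$.
\end{lemma}
\begin{proof}
Write $s=|a|^2-|b|^2$, where $a\in\R^d$ and $b$ are linear functions of $(w,y)$. On the subspace $y=0$ we have $|a|\le|b|$, so $a=\Lambda b$ there for some $\Lambda$ with $\|\Lambda\|\le1$. The linear function $a-\Lambda b$ vanishes for $y=0$ and thus equals $J_0y$ for some $J_0$. If $J_0y=0$, then $|a|\le|b|$ and $s\le0$. By Assumption \ref{as:S}(ii), the square matrix $J_0F$ is therefore injective. Take $J=(J_0F)^{-1}J_0$.
\end{proof}

For passivity, $J=F^{-1}$. Fix $J$ as in Lemma \ref{lem:J} and define
\[
\begin{bmatrix}\tilde A&\tilde B\\\tilde C&\tilde D\end{bmatrix}\coloneqq\left(\begin{bmatrix}X_+\\Y_-\end{bmatrix}-\begin{bmatrix}E\\F\end{bmatrix}JY_-\right)Z^\dagger,\qquad
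\T\coloneqq\{\Theta\in\R^{d\times(n+m)}\mid JY_--\Theta Z\in\W\}.
\]

\begin{lemma}\label{lem:inv}
The set $\T$ is nonempty and compact, and
\begin{equation}\label{eq:param}
\Sigma=\left\{\begin{bmatrix}\tilde A&\tilde B\\\tilde C&\tilde D\end{bmatrix}+\begin{bmatrix}E\\F\end{bmatrix}\Theta\;\middle|\;\Theta\in\T\right\}.
\end{equation}
The trajectories of the system belonging to $\Theta$ are exactly those of
\begin{equation}\label{eq:inv}
\begin{aligned}
x(t+1)&=\tilde Ax(t)+\tilde Bu(t)+E\eta(t),\\
y(t)&=\tilde Cx(t)+\tilde Du(t)+F\eta(t),\\
w(t)&=\eta(t)-\Theta\xi(t),
\end{aligned}
\end{equation}
where $\eta$ is a free input. Moreover, $\eta=Jy$.
\end{lemma}
\begin{proof}
Take a system in $\Sigma$ with noise matrix $W$ and put $\Theta=J\begin{bmatrix}C&D\end{bmatrix}$. Multiplying the equation for $Y_-$ by $J$ gives $W=JY_--\Theta Z$. Hence $\Theta\in\T$ and
\begin{equation}\label{eq:exact}
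\left(\begin{bmatrix}A&B\\C&D\end{bmatrix}-\begin{bmatrix}E\\F\end{bmatrix}\Theta\right)Z=\begin{bmatrix}X_+\\Y_-\end{bmatrix}-\begin{bmatrix}E\\F\end{bmatrix}JY_- .
\end{equation}
Since $ZZ^\dagger=I$, the matrix in parentheses has blocks $\tilde A,\tilde B,\tilde C,\tilde D$. This proves one inclusion in \eqref{eq:param}. Applied to the true system, it shows that $\T\neq\emptyset$, that $J\begin{bmatrix}\tilde C&\tilde D\end{bmatrix}=0$, and that \eqref{eq:exact} holds with these four blocks in the parentheses. The last fact gives the other inclusion, with $W=JY_--\Theta Z$. Compactness follows from Assumption \ref{as:data}. Finally, substituting $\eta=w+\Theta\xi$ gives \eqref{eq:inv}, and $Jy=JF\eta=\eta$.
\end{proof}

For a given controller and initial state, the signal $\zeta$ is thus a function of $\eta$ that does not depend on $\Theta$. Define the symmetric matrix $M_\Theta$ by $\zeta^TM_\Theta\zeta\coloneqq s(Jy-\Theta\xi,y)$. Along \eqref{eq:inv} this equals $s(w,y)$, and Lemma \ref{lem:J} gives
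\begin{equation}\label{eq:neg}
\zeta^TM_\Theta\zeta\le0\qquad\text{for all }\zeta\in\mathcal N\coloneqq\{(x,u,y)\mid Jy=0\}.
\end{equation}

If the data are informative, then \eqref{eq:margin} with $\eta=0$ makes $x$ square summable from every initial state. So \emph{stabilisability of $(\tilde A,\tilde B)$ is necessary for informativity}. From now on we assume it, and we fix a $K$ for which $A_K\coloneqq\tilde A+\tilde BK$ is Schur. With $u=Kx+q$, we have
\begin{equation}\label{eq:Kform}
x(t+1)=A_Kx(t)+\tilde Bq(t)+E\eta(t),\qquad\zeta=\Gamma x+\Gamma_1q+\Gamma_2\eta,
\end{equation}
where
\[
\Gamma\coloneqq\begin{bmatrix}I\\K\\\tilde C+\tilde DK\end{bmatrix},\qquad\Gamma_1\coloneqq\begin{bmatrix}0\\I\\\tilde D\end{bmatrix},\qquad\Gamma_2\coloneqq\begin{bmatrix}0\\0\\F\end{bmatrix}.
\]
A controller can reconstruct the signal
\[
e(t)\coloneqq x(t+1)-\tilde Ax(t)-\tilde Bu(t)=E\eta(t)
\]
with a delay of one step. A \emph{strategy} is a sequence of maps $q(t)=\varphi_t(e(0),\dots,e(t-1))$, where $\varphi_0$ is a constant. Every strategy defines a controller. This is the Youla parametrisation \cite{Youla}, applied to \eqref{eq:inv} rather than to \eqref{eq:sys}. By Lemma \ref{lem:inv}, a strategy has margin $\varepsilon$ on horizon $N$ if and only if the solutions of \eqref{eq:Kform} with $x(0)=0$ satisfy
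\begin{equation}\label{eq:fh}
\sum_{t=0}^{t_1}\zeta(t)^T(M_\Theta-\varepsilon I)\zeta(t)\ge0\qquad\text{for all }\eta,\ \Theta\in\T,\ t_1\le N .
\end{equation}

\begin{lemma}\label{lem:strat}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For $x(0)=0$, every controller generates the same trajectories as some strategy. If the controller is differentiable, the maps $\varphi_t$ vanish at the origin and are differentiable there.
\item The strategies satisfying \eqref{eq:fh} form a convex set.
\item A strategy that has margin $\varepsilon$ on every horizon achieves every margin $\varepsilon'\in(0,\varepsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Run the controller on $x(t+1)=\tilde Ax(t)+\tilde Bu(t)+e(t)$ from $x(0)=0$, and let $\varphi_t$ return $u(t)-Kx(t)$. The second claim is the chain rule.

(b) For fixed $\eta$, the signal $\zeta$ is affine in $q$, and changing $q$ changes each $\zeta(t)$ by an element of $\mathcal N$. By \eqref{eq:neg}, the left-hand side of \eqref{eq:fh} is concave in $q$.

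(c) For fixed $\eta$ we have $\zeta(t)=\zeta^0(t)+\Gamma A_K^tx(0)$, where $\zeta^0$ is the response from the zero state. Let $a$ and $b$ be the $\ell_2$-norms of these two terms on $[0,t_1]$, and let $c=\|M_\Theta-\varepsilon'I\|$. Then
\[
\sum_{t=0}^{t_1}\zeta^T(M_\Theta-\varepsilon'I)\zeta\ge(\varepsilon-\varepsilon')a^2-2cab-cb^2\ge-\Big(c+\frac{c^2}{\varepsilon-\varepsilon'}\Big)b^2 .
\]
Since $A_K$ is Schur, we can take $\beta$ to be a multiple of $|x(0)|^2$.
\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Arbitrary Causal Controllers}
Define the constants
\[
\sigma\coloneqq\max_{\Theta\in\T}\|M_\Theta\|,\qquad\tau\coloneqq\max_{|z|=1}\|\Gamma(zI-A_K)^{-1}\|,\qquad\kappa\coloneqq11\,\sigma\tau,
\]
and, for $N\ge1$, the window
\[
h_i\coloneqq\sqrt{\frac2{N+1}}\,\sin\frac{\pi(i+1)}{N+1},\qquad i=-1,0,\dots,N .
\]
To a strategy $\varphi$ we associate the \emph{sliding-window controller}
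\begin{equation}\label{eq:window}
u(t)=Kx(t)+\sum_{i=0}^{N-1}h_i\,\varphi_i\big(h_0e(t-i),\,h_1e(t-i+1),\dots,h_{i-1}e(t-1)\big),
\end{equation}
where $e(t)\coloneqq0$ for $t<0$. It is time-invariant and uses only the last $N$ states and the last $N-1$ inputs.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:S} and \ref{as:data} hold and let $(\tilde A,\tilde B)$ be stabilisable.
\begin{enumerate}[label=(\alph*)]
\item The data are informative if and only if $\mu_N>\kappa/N$ for some $N\ge1$.
\item If a strategy satisfies the convex condition \eqref{eq:fh} with $\varepsilon>\kappa/N$, then the controller \eqref{eq:window} has margin
\begin{equation}\label{eq:eps}
\varepsilon'\coloneqq\varepsilon-\frac{\kappa^2}{\varepsilon N^2}>0
\end{equation}
on every horizon. Hence it achieves every margin in $(0,\varepsilon')$.
\item For all $N\ge1$ we have $0\le\mu_N-\mu\le\kappa/N$. If $\mu>0$, then also $\mu_N-\mu\le\kappa^2/(\mu N^2)$.
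\end{enumerate}
\end{theorem}

The proof starts a new copy of the $N$-step strategy at every instant, feeds it a windowed piece of $\eta$, and averages the copies. The average is only approximately a trajectory, and its error is governed by how much the copies disagree. By concavity, the same disagreement produces extra dissipation, which pays for most of the error.

\begin{proof}
We begin with (b). Taking $t_1=0$ and $\eta(0)\ne0$ in \eqref{eq:fh} shows that $\varepsilon\le\sigma$. Also $\tau\ge1$, because $|\Gamma x|\ge|x|$ and the mean of $z(zI-A_K)^{-1}$ over the unit circle is $I$. The window satisfies $h_{-1}=h_N=0$ and
\begin{equation}\label{eq:h}
\sum_{i=0}^Nh_i^2=1,\qquad\sum_{i=0}^N(h_{i-1}-h_i)^2=\nu^2,\qquad\sum_{i=0}^N(h_{i-1}-h_i)h_i=-\frac{\nu^2}2,
\end{equation}
where $\nu\coloneqq2\sin\frac{\pi}{2(N+1)}\le\pi/N$.

Fix $\Theta\in\T$, a time $t_1\ge0$ and a signal $\eta$, extended by zero to $t<0$. Let $x$ and $\zeta$ be the response under \eqref{eq:window} with $x(0)=0$. Write $M=M_\Theta$. For signals, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $\ell_2$ inner product and norm on $[0,t_1]$.

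\emph{Step 1: the copies.} For each integer $j\ge-N$, let $(x^j,q^j,\zeta^j)$ be the solution of \eqref{eq:Kform} on $j\le t\le j+N$ with
\[
x^j(j)=0,\qquad\eta^j(t)=h_{t-j}\eta(t),\qquad q^j(t)=\varphi_{t-j}\big(E\eta^j(j),\dots,E\eta^j(t-1)\big).
\]
Each copy satisfies \eqref{eq:fh}, shifted by $j$. At negative times we have $\zeta^j(t)\in\mathcal N$, so \eqref{eq:neg} and \eqref{eq:fh} force $\zeta^j(t)=0$ there. In particular, $x^j(0)=0$ for $j\le0$. Adding the inequalities \eqref{eq:fh} for the copies $j=-N,\dots,t_1$, each stopped at time $\min(j+N,t_1)$, we obtain
\begin{equation}\label{eq:sum}
\sum_{t=0}^{t_1}\sum_{i=0}^N\zeta^{t-i}(t)^T(M-\varepsilon I)\zeta^{t-i}(t)\ge0 .
\end{equation}

\emph{Step 2: the average.} Define
\[
\hat\zeta(t)\coloneqq\sum_{i=0}^Nh_i\zeta^{t-i}(t),\qquad v_i(t)\coloneqq\zeta^{t-i}(t)-h_i\hat\zeta(t),
\]
and define the averages $\hat x$ and $\hat q$ in the same way. Then $\hat q(t)$ is the sum in \eqref{eq:window}. The average of the inputs $\eta^{t-i}(t)=h_i\eta(t)$ is $\eta(t)$, so $v_i(t)\in\mathcal N$. Moreover, $\sum_ih_iv_i(t)=0$. When we substitute $\zeta^{t-i}(t)=h_i\hat\zeta(t)+v_i(t)$ into \eqref{eq:sum}, the cross terms therefore cancel. With
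\[
a\coloneqq\|\hat\zeta\|,\qquad b\coloneqq\Big(\sum_{i=0}^N\|v_i\|^2\Big)^{1/2},
\]
property \eqref{eq:neg} gives
\begin{equation}\label{eq:gain}
\langle\hat\zeta,(M-\varepsilon I)\hat\zeta\rangle\ge-\sum_{i=0}^N\langle v_i,(M-\varepsilon I)v_i\rangle\ge\varepsilon b^2 .
\end{equation}

\emph{Step 3: the error.} Put $\rho(t)\coloneqq\sum_{i=0}^N(h_{i-1}-h_i)x^{t-i}(t)$. Averaging the state equations of the copies yields
\[
A_K\hat x(t)+\tilde B\hat q(t)+E\eta(t)=\sum_{i=0}^{N-1}h_ix^{t-i}(t+1)=\hat x(t+1)+\rho(t+1).
\]
The actual state is driven by the same $\hat q$ and $\eta$. Hence
\[
(x-\hat x)(t+1)=A_K(x-\hat x)(t)+\rho(t+1),\qquad(x-\hat x)(0)=\rho(0)=0,
\]
and $\zeta-\hat\zeta=\Gamma(x-\hat x)$. Causality and Parseval's identity give $\|\zeta-\hat\zeta\|\le\tau\|\rho\|$. By \eqref{eq:h}, $\rho(t)$ is the state component of
\[
-\tfrac12\nu^2\hat\zeta(t)+\sum_{i=0}^N(h_{i-1}-h_i)v_i(t),
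\]
so $\|\rho\|\le\frac12\nu^2a+\nu b$ by the Cauchy--Schwarz inequality. With $\lambda\coloneqq\tau\nu$ and $\tau\ge1$, we conclude that
\begin{equation}\label{eq:err}
\delta\coloneqq\|\zeta-\hat\zeta\|\le\tfrac12\lambda^2a+\lambda b .
\end{equation}

\emph{Step 4: the balance.} Since $\|M-\varepsilon'I\|\le2\sigma$, inequality \eqref{eq:gain} implies
\begin{equation}\label{eq:bal}
\langle\zeta,(M-\varepsilon'I)\zeta\rangle\ge(\varepsilon-\varepsilon')a^2+\varepsilon b^2-4\sigma a\delta-2\sigma\delta^2 .
\end{equation}
From \eqref{eq:err} and Young's inequality we get
\[
4\sigma a\delta\le\Big(2\sigma\lambda^2+\frac{8\sigma^2\lambda^2}{\varepsilon}\Big)a^2+\frac\varepsilon2b^2,\qquad2\sigma\delta^2\le\sigma\lambda^4a^2+4\sigma\lambda^2b^2 .
\]
We have $\sigma\ge\varepsilon>\kappa/N\ge(11/\pi)\sigma\lambda>3\sigma\lambda$. Therefore $\lambda<1$ and $4\sigma\lambda^2\le\varepsilon/2$, and so
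\[
4\sigma a\delta+2\sigma\delta^2\le\frac{11\sigma^2\lambda^2}{\varepsilon}a^2+\varepsilon b^2 .
\]
On the other hand, $\varepsilon-\varepsilon'\ge(11/\pi)^2\sigma^2\lambda^2/\varepsilon\ge11\sigma^2\lambda^2/\varepsilon$. Thus the right-hand side of \eqref{eq:bal} is nonnegative. As $\Theta$, $\eta$ and $t_1$ were arbitrary, the controller has margin $\varepsilon'$ on every horizon. Lemma \ref{lem:strat}(c) completes the proof of (b).

If $\mu_N>\kappa/N$, then Lemma \ref{lem:strat}(a) and part (b), with $\varepsilon$ increasing to $\mu_N$, give $\mu\ge\mu_N-\kappa^2/(\mu_NN^2)$. If $0<\mu_N\le\kappa/N$, the same inequality is trivial. Together with $0\le\mu\le\mu_N$, this proves (c) and the ``if'' part of (a). Conversely, if $\mu>0$, then $\mu_N\ge\mu>\kappa/N$ for every $N>\kappa/\mu$.
\end{proof}

In particular, if any controller achieves a positive margin, however it learns, then so does a controller with a window of any length $N>\kappa/\mu$.

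\begin{corollary}\label{cor:comp}
In the setting of Theorem \ref{thm:main}, let $\W$ be semialgebraic, and let its description and all given matrices be rational. Then $\mu$ can be computed to any prescribed accuracy. Informativity can be verified in finite time whenever it holds.
\end{corollary}
\begin{proof}
A strategy satisfying \eqref{eq:fh} exists if and only if
\[
\exists q(0)\ \forall e(0)\ \exists q(1)\ \cdots\ \exists q(N)\ \forall e(N)
\]
the inequalities in \eqref{eq:fh} hold for all $\Theta\in\T$ and all $\eta$ with $E\eta(t)=e(t)$, $t\le N$. For rational $\varepsilon$ this is a first-order sentence over the reals, so it is decidable by Tarski's theorem. The same holds for upper bounds on $\kappa$. Approximate $\mu_N$ by bisection and apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The rate $N^{-2}$ in (c) cannot be improved. Let $s=2wy$ and let $\Sigma$ consist of the single system $x(t+1)=\eta(t)$, $y=\eta$, $w=\eta+x/2$. The choice $u=0$ gives $\mu_N\ge1-\frac12\cos\frac\pi{N+2}$ and $\mu\ge\frac12$. The signal $\eta(t)=(-1)^t$ gives $\mu\le\frac12$.
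\end{remark}

\subsection{Linear Controllers}
For $Q(z)=\sum_{k=1}^NQ_kz^{-k}$ with $Q_k\in\R^{m\times n}$, consider the controller
\begin{equation}\label{eq:fir}
u(t)=Kx(t)+\sum_{k=1}^NQ_ke(t-k).
\end{equation}
Its transfer matrix from $\eta$ to $\zeta$ is
\[
\Psi_Q(z)\coloneqq\Gamma(zI-A_K)^{-1}\big(I+\tilde BQ(z)\big)E+\Gamma_1Q(z)E+\Gamma_2 .
\]
This matrix is affine in $Q$, is determined by the data, and satisfies $\begin{bmatrix}0&0&J\end{bmatrix}\Psi_Q(z)=I$.

\begin{theorem}\label{thm:lin}
Let Assumptions \ref{as:S} and \ref{as:data} hold and let $(\tilde A,\tilde B)$ be stabilisable. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some differentiable controller achieves a positive margin.
\item Some finite-dimensional linear time-invariant dynamic state feedback makes every system in $\Sigma$ strictly dissipative in the sense of \eqref{eq:strict}, with $P$ depending on the system.
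\item For some $N$ there are $Q_1,\dots,Q_N$ such that
\begin{equation}\label{eq:fdi}
\Psi_Q(z)^*M_\Theta\Psi_Q(z)>0\qquad\text{for all }|z|=1,\ \Theta\in\T .
\end{equation}
\end{enumerate}
The solutions of \eqref{eq:fdi} form a convex set, and each gives a controller \eqref{eq:fir} as in (b). If the margin in (a) is $\varepsilon$, then for every $N>\kappa/\varepsilon$ there is a solution with
\begin{equation}\label{eq:fdim}
\Psi_Q(z)^*(M_\Theta-\varepsilon'I)\Psi_Q(z)\ge0\qquad\text{for all }|z|=1,\ \Theta\in\T,
\end{equation}
where $\varepsilon'$ is given by \eqref{eq:eps}. Conversely, if \eqref{eq:fdim} holds for some $\varepsilon'>0$, then \eqref{eq:fir} achieves every margin in $(0,\varepsilon')$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(c). Take the strategy from Lemma \ref{lem:strat}(a). In \eqref{eq:fh}, replace $\eta$ by $\gamma\eta$, divide by $\gamma^2$ and let $\gamma\to0$. This shows that the linearisation of the strategy satisfies \eqref{eq:fh} with the same $\varepsilon$. For a linear strategy, \eqref{eq:window} has the form \eqref{eq:fir}. If $N>\kappa/\varepsilon$, this controller has margin $\varepsilon'$ on every horizon by Theorem \ref{thm:main}(b). Apply the resulting inequality to the real and imaginary parts of $\eta(t)=z^ta$, where $|z|=1$ and $a\in\mathbb C^d$. Adding, dividing by $t_1$ and letting $t_1\to\infty$ gives \eqref{eq:fdim}, since the transients decay. As $\Psi_Q(z)$ is injective, \eqref{eq:fdi} follows.

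(c)$\Rightarrow$(b). Realise \eqref{eq:fir} with the states $\tilde Ax(t-1)+\tilde Bu(t-1)$ and $e(t-2),\dots,e(t-N)$. After a linear change of coordinates, the closed-loop state is $\chi(t)=(x(t),e(t-1),\dots,e(t-N))$. It obeys $\chi_+=\mathcal A\chi+\mathcal B\eta$, where $\mathcal A$ is block triangular with diagonal blocks $A_K$ and a nilpotent shift. Hence $\mathcal A$ is Schur. For each $\Theta$, Proposition \ref{prop:kyp} provides a symmetric $P$ with
\[
\chi^TP\chi+\zeta^TM_\Theta\zeta>\chi_+^TP\chi_+\qquad\text{for all }(\chi,\eta)\ne0 .
\]
Setting $\eta=0$ and using \eqref{eq:neg} gives $P>\mathcal A^TP\mathcal A$, so $P>0$. The map $(\chi,\eta)\mapsto(\chi,w)$ is a linear bijection, and thus \eqref{eq:strict} holds.

(b)$\Rightarrow$(a). By continuity, the matrix $P$ belonging to one $\Theta$ also satisfies \eqref{eq:strict} in a neighbourhood of $\Theta$, with a surplus $\varepsilon|\zeta|^2$ for some $\varepsilon>0$. Cover $\T$ by finitely many such neighbourhoods and take the smallest $\varepsilon$. Start the controller in the zero state and sum over time to obtain \eqref{eq:margin}.

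The columns of $\Psi_Q(z)-\Psi_{Q'}(z)$ have real and imaginary parts in $\mathcal N$. By \eqref{eq:neg}, the function $a^*\Psi_Q^*(M_\Theta-\varepsilon'I)\Psi_Qa$ is therefore concave in $Q$ for every $\varepsilon'\ge0$. This proves convexity.

Finally, assume \eqref{eq:fdim}, take $x(0)=0$, and set $\eta(t)=0$ for $t>t_1$. By Parseval's identity, the sum of $\zeta^T(M_\Theta-\varepsilon'I)\zeta$ over all $t\ge0$ is nonnegative. The terms with $t>t_1$ are nonpositive by \eqref{eq:neg}, so the sum up to $t_1$ is nonnegative. Now apply Lemma \ref{lem:strat}(c).
\end{proof}

The extension to input-output data was proposed as future work in \cite{NvW}. For passivation it follows from Theorem \ref{thm:lin}. Consider
\begin{equation}\label{eq:ar}
y(t)=\sum_{k=1}^lA_ky(t-k)+\sum_{k=0}^lB_ku(t-k)+w(t)
\end{equation}
with known $l$, and take as state $x(t)=(y(t-1),\dots,y(t-l),u(t-1),\dots,u(t-l))$.

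\begin{corollary}
Let $s=2w^Ty$ and let input-output data of \eqref{eq:ar} satisfy Assumption \ref{as:data}. A finite-dimensional linear time-invariant controller, driven by past inputs and outputs, makes all consistent models strictly dissipative if and only if there is a real $V(z)=\sum_{k=1}^NV_kz^{-k}$, for some $N$, such that
\[
I-\sum_{k=1}^lA_kz^{-k}-\sum_{k=0}^lB_kz^{-k}V(z)
\]
has positive definite Hermitian part for all $|z|=1$ and all consistent models. In that case $u(t)=\sum_kV_ky(t-k)$ is such a controller.
\end{corollary}
\begin{proof}
Here $F=J=I$, $\eta=y$, and $E$ is the first block column of the identity. The matrix $\Theta$ lists the coefficients of \eqref{eq:ar}, and $\tilde A$ is a nilpotent shift, so we may take $K=0$. With $V_k=Q_kE$, the displayed matrix is the transfer matrix from $y$ to $w$, and the stated condition is \eqref{eq:fdi}.
\end{proof}

The condition $S_{11}\le0$ cannot be weakened in Theorem \ref{thm:lin}. The obstruction is the known advantage of periodic feedback in simultaneous stabilisation \cite{KPT}.

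\begin{proposition}\label{prop:sharp}
Let $S$ have exactly $d$ positive eigenvalues and let $S_{11}$ have a positive eigenvalue. Then there are $E$, $F$, data and a two-point set $\W$, satisfying Assumptions \ref{as:S}(ii) and \ref{as:data}, for which statement (a) of Theorem \ref{thm:lin} holds and statement (b) fails.
\end{proposition}
\begin{proof}
Choose a unit vector $w_1$ with $s(w_1,0)>0$. Extend $(w_1,0)$ to a basis of a $d$-dimensional subspace on which $s$ is positive definite. After a small perturbation of the other basis vectors, this subspace is the graph of a matrix $F$, and $Fw_1=0$. Let $n=m=1$ and $E=w_1^T$. Take noise-free data with invertible $Z$ from $(A,B,C,D)=(2,1,0,0)$, and let $\W=\{0,2w_1U_-\}$. Then $\Sigma$ consists of the two systems $(2,\pm1,0,0)$.

The feedback $u(t)=2(-1)^tx(t)$ is deadbeat for both, and the supply $s(w,Fw)$ is positive definite in $w$. Hence (a) holds. In (b), setting $w=0$ shows that both closed loops must be Schur. Their monic characteristic polynomials have the form $(z-2)p_1(z)\mp p_2(z)$. These cannot both be positive at $z=2$, so (b) fails.
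\end{proof}

\subsection{Computation of Linear Controllers}
Condition \eqref{eq:fdim} has finitely many unknowns but infinitely many constraints. We now show that it is tractable.

\begin{theorem}\label{thm:alg}
In the setting of Theorem \ref{thm:lin}, let the data, $E,F,S,J,K$ and the description of $\W$ be rational. Let a given integer $c$ bound $\tau$ and the norms of $E,F,S,J,K,\tilde A,\tilde B,\tilde C,\tilde D$ and all $\Theta\in\T$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\W$ is given by \eqref{eq:qmi}, or
\item $\W$ is a polytope given by linear inequalities and $d$ is fixed.
\end{enumerate}
Given a rational $\delta\in(0,1)$, one can compute an $\varepsilon\ge0$ with $\varepsilon\le\mlin\le\varepsilon+3\delta$ and, if $\varepsilon>0$, a solution of \eqref{eq:fdim} with $\varepsilon'=\varepsilon$. The running time is polynomial in the input length, $c$ and $1/\delta$.
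\end{theorem}
\begin{proof}
Below, ``polynomial'' refers to these three quantities. Irrational numbers are rounded to polynomially many bits.

We have $\sigma\le9c^3$, so $N\coloneqq\lceil99c^4/\delta\rceil$ satisfies $\kappa/N\le\delta$. The matrix $\Psi_Q$ depends only on $V_k\coloneqq Q_kE$. We use $V=(V_1,\dots,V_N)$, subject to $V_k=V_kE^\dagger E$, as the variable. For $\varepsilon=\delta,2\delta,\dots$ up to $9c^3$, define
\begin{equation}\label{eq:g}
g_\varepsilon(V)\coloneqq\min\big\{a^*\Psi_Q(z)^*(M_\Theta-\varepsilon I)\Psi_Q(z)a\;\big|\;|z|=1,\ a\in\mathbb C^d,\ |a|=1,\ \Theta\in\T\big\}.
\end{equation}
This function is concave. By Theorem \ref{thm:lin}, $g_\varepsilon(V)\ge0$ implies $\varepsilon\le\mlin$. If $\mlin>\varepsilon+2\delta$, the same theorem gives a solution of \eqref{eq:fdim} with $\varepsilon'=\varepsilon+\delta$. For that solution $g_\varepsilon(V)\ge\delta/c^2$, because $|\Psi_Qa|\ge|a|/\|J\|$. It therefore suffices to maximise and evaluate each $g_\varepsilon$ to within $\delta/(3c^2)$. We return the largest $\varepsilon$ whose computed value is at least $\delta/(3c^2)$, or zero if there is none.

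The maximisation can be confined to a ball of polynomial radius. Indeed, let $g_\varepsilon(V)\ge0$ and apply an impulse $\eta(0)=a$ with real $a$. Then \eqref{eq:neg} and Parseval's identity give $\varepsilon\sum_t|\zeta(t)|^2\le\sigma|Fa|^2$, while $|V_ka|=|q(k)|\le2c|\zeta(k)|$.

On this ball, the objective in \eqref{eq:g} has polynomial Lipschitz constants in $V$, $z$, $a$ and $\Theta$. Its gradient in $V$ at an approximate minimiser is an approximate supergradient of $g_\varepsilon$. Thus the projected subgradient method \cite[Sec.~3.2]{Nesterov} needs polynomially many steps, provided that we can solve \eqref{eq:g} to inverse polynomial accuracy. For $z$ we use a grid of polynomial size. It remains to minimise over $(a,\Theta)$ for fixed $z$ and $V$. Write $\Psi_Q(z)a=(\xi,y)$, and note that $\Theta$ enters only through $w=a-\Theta\xi$.

(i) Since $Z\Phi_{22}Z^T<0$, completing the square gives
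\[
\T=\{\Theta_0+G_1\Delta G_2\mid\Delta\text{ real},\ \|\Delta\|\le1\},
\]
where we may scale so that $\|G_2\|=1$ and $\|G_1\|\le c$. For a complex vector $v$, put $[v]\coloneqq\begin{bmatrix}\re v&\imag v\end{bmatrix}$. As in the theory of the real stability radius \cite{Qiu}, we have $v=\Delta G_2\xi$ for some real contraction $\Delta$ if and only if $[v]^T[v]\le[G_2\xi]^T[G_2\xi]$. Equivalently,
\[
[v]^T[v]+H^TH=[G_2\xi]^T[G_2\xi]\qquad\text{for some }H\in\R^{2\times2}.
\]
We must thus minimise a quadratic function of the real and imaginary parts of $(a,v)$, subject to these three scalar equations and $|a|^2=1$. After adding a redundant ball constraint on $(a,v,H)$, Proposition \ref{prop:qcqp} applies. The computed point satisfies $[v]^T[v]\le[G_2\xi]^T[G_2\xi]+2\gamma I$. Hence $[v]=\Delta[G_2\xi]+\sqrt{2\gamma}\,\Delta'$ for a contraction $\begin{bmatrix}\Delta&\Delta'\end{bmatrix}$, namely the least-norm solution of this equation. Normalising $a$ and using this $\Delta$ gives a feasible pair $(a,\Theta)$. Its suboptimality is at most a polynomial times $\sqrt\gamma$.

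(ii) Since $d$ is fixed, we can also use a grid of polynomial size for $a$. Then the objective is a quadratic function of $v=\Theta\xi\in\mathbb C^d$, and it is concave because $S_{11}\le0$. Its linearisation at $v_0$ lies above it and exceeds it by at most $c|v-v_0|^2$. Let $v_0$ run over a grid of polynomial size in a ball containing all possible $v$. Minimising each linearisation over the polytope $\T$ is a linear program, and the best of the resulting points has the required accuracy.
\end{proof}

\section{Examples}\label{sec:ex}
In both examples $m=d=p=1$, $F=J=1$ and $s=2wy$. The noise model is $W_-W_-^T\le r^2$, which is of the form \eqref{eq:qmi}.

\subsection{The Cost of a Common Storage Function}
Let $n=1$, $E=1$, $0<a<1$ and $L>0$. The system $(A_s,B_s,C_s,D_s)=(0,1,-a,1)$ can generate the data
\[
X_-=\begin{bmatrix}1&0\end{bmatrix},\qquad U_-=X_+=\begin{bmatrix}0&L\end{bmatrix},\qquad Y_-=\begin{bmatrix}-a&L\end{bmatrix}.
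\]
Then \eqref{eq:inv} reads $x(t+1)=ax(t)+\eta(t)$, $y=\eta$ and $w=\eta-\theta_1x-\theta_2u$. The set $\T$ is the ellipse $(\theta_1+a)^2+L^2(\theta_2-1)^2\le r^2$.

Suppose that a gain $u=kx$ and a common storage function $Px^2$ exist, as required in \cite{NvW}. For $\theta_2=1$ and $\theta_1=-a\pm r$, the non-strict dissipation inequality gives
\[
\begin{bmatrix}(1-a^2)P&-(\theta_1+k+aP)\\-(\theta_1+k+aP)&2-P\end{bmatrix}\ge0 .
\]
For one of the two signs, the off-diagonal entry has modulus at least $r$. Hence $r^2\le(1-a^2)P(2-P)$, so
\[
r\le\sqrt{1-a^2}.
\]

Now apply Theorem \ref{thm:lin} with $K=0$ and $G(z)=1/(z-a)$. Condition \eqref{eq:fdi} becomes $\re(1-\theta_1G-\theta_2Q)>0$. On the segment $\theta_2=1$ of $\T$, it reads
\begin{equation}\label{eq:ex1}
1-\re Q>r\,|\!\re G|-a\re G\qquad\text{on }|z|=1 .
\end{equation}
The functions $\re Q$ and $\re G(e^{i\omega})=\sum_{k\ge1}a^{k-1}\cos k\omega$ have mean zero. The latter is positive exactly for $\cos\omega>a$, and its integral over $[0,\arccos a]$ is $(\arcsin a)/a$. So $|\!\re G|$ has mean $2\arcsin(a)/(\pi a)$, and averaging \eqref{eq:ex1} gives
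\[
r<r_*\coloneqq\frac{\pi a}{2\arcsin a}.
\]
Conversely, let $r<r_*$. The functions $\re Q$ are all cosine polynomials of mean zero, so one of them satisfies \eqref{eq:ex1} by uniform approximation. Since $|\theta_2-1|\le r/L$, this $Q$ satisfies \eqref{eq:fdi} for all large $L$.

Thus $r_*$ is the exact noise threshold for linear controllers as $L\to\infty$. We have $r_*>1$ for every $a$, whereas $\sqrt{1-a^2}\to0$ as $a\to1$.

\subsection{The Cost of Linearity}
Let $A_s$ be the $n\times n$ downward shift, let $B_s=E$ be the first unit vector, and let $C_s=0$ and $D_s=1$. Start at $x(0)=E$ and, with zero noise, apply $n$ zero inputs followed by the input $L=2\sqrt n$. Then $Z=\diag(I_n,L)$, $\tilde A=A_s$ and $\tilde B=0$, and we take $K=0$. From the zero state, \eqref{eq:inv} gives
\[
x(t)=(\eta(t-1),\dots,\eta(t-n)),\qquad y=\eta,\qquad w=\eta-\theta^Tx-\theta_uu,
\]
where $|\theta|^2+L^2(\theta_u-1)^2\le r^2$.

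For $\theta_u=1$, condition \eqref{eq:fdi} requires
\[
1-\re Q(e^{i\omega})>r\Big(\sum_{k=1}^n\cos^2k\omega\Big)^{1/2}\ge\frac r{\sqrt n}\sum_{k=1}^n\cos^2k\omega .
\]
By averaging and Theorem \ref{thm:lin}, a differentiable controller can succeed only if $r<2/\sqrt n$.

Nevertheless, the data are informative for $r=1/2$ and every $n$. We use a potential argument of the kind familiar from online learning \cite{Blackwell,Duchi}. Define
\[
R(t)=\sum_{k<t}\eta(k)x(k),\qquad\Lambda(t)=\sum_{k<t}\eta(k)^2,\qquad\Omega=\sqrt{|R|^2+\Lambda^2},\qquad u=-r\,\frac{R^Tx}{\Omega},
\]
with $0/0\coloneqq0$. From the zero state we have $|x|^2\le\Lambda\le\Omega$. The triangle inequality and concavity of the square root give
\[
\Omega(t+1)\le\sqrt{|R+\eta x|^2+\Lambda^2}+\eta^2\le\Omega+\eta\frac{R^Tx}{\Omega}+\frac32\eta^2,
\]
where the right-hand sides are evaluated at time $t$. Summing over $[0,t_1]$ yields
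\[
\theta^TR(t_1+1)\le r\,\Omega(t_1+1)\le-\sum u\eta+\tfrac32r\sum\eta^2 .
\]
Moreover, $|u|\le r|x|$ and $\sum|x|^2\le n\sum\eta^2$. Therefore
\[
\sum wy=\sum\eta^2-\theta^TR(t_1+1)-\theta_u\sum u\eta\ge\Big(1-\frac{3r}2-\frac{r^2\sqrt n}L\Big)\sum\eta^2=\frac18\sum\eta^2 .
\]
Since $\sum|\zeta|^2\le(2n+1)\sum\eta^2$, the controller has a fixed positive margin on every horizon. By Lemma \ref{lem:strat}, the data are informative. So learning raises the tolerable noise level by a factor of at least $\sqrt n/4$, and differentiability cannot be omitted from Theorem \ref{thm:lin}.

\section{Conclusions and Discussion}\label{sec:con}
For supply rates of passivity type and data of full rank, we have characterised informativity for strict closed-loop dissipativity among all causal state feedbacks, without a common storage function. The characterisation rests on two facts. Noisy data determine the inverse dynamics exactly, and concavity allows finite-horizon strategies to be merged at a cost of order $N^{-2}$. For linear controllers, this gives an exact convex condition, together with an approximation algorithm for two standard noise models.

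Several questions remain open. The nonlinear $N$-step problem is convex but infinite-dimensional, and the procedure of Corollary \ref{cor:comp} is not practical. Our bounds can certify that the optimal margin is below any given positive level, but not in general that it is zero. We have not treated non-strict dissipativity, rank-deficient data, or the case of \cite{NvW} in which the output matrices are known and the output is not recorded. Finally, Proposition \ref{prop:sharp} shows that the $\ell_2$-gain requires a different approach.

\end{document}
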